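# SIMULTANEOUS GREEDY APPROXIMATION AND THE BANACH–MAZUR DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy expansions of elements $f^1,\dots,f^N\in A_1(\mathcal D)$ of a real Hilbert space that use the same dictionary elements for all $f^i$. For the Vector Weak Greedy Algorithm with weakness parameter $t$, Leviatan and Temlyakov bounded the squared error by $O(m^{-t/(2\sqrt N+t)})$. We obtain a larger exponent, in which $N$ is replaced by the Banach–Mazur distance $\Delta$ from the absolutely convex hull of the $f^i$ to a Euclidean ball. For every prescribed shape of this hull, the worst-case exponent is $(1+O(1/\Delta))\,t/\Delta$. We also allow the greedy step to use any norm on $\mathbb R^N$. For periodic weakness sequences we find the exact worst-case exponent when this norm is unconditional, and the exact order in $m$ when it is symmetric.

## 1. Introduction

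A greedy algorithm builds an approximant by selecting one dictionary element at a time. When several functions are compressed together, it is natural to make a single selection for all of them. This paper is about the effect of that requirement on the rate of convergence.

Let $H$ be a real Hilbert space and $\mathcal D$ a dictionary, that is, a set of unit vectors with dense span. Let $A_1(\mathcal D)$ be the closed convex hull of $\pm\mathcal D$. A weakness sequence is a sequence $\tau=\{t_k\}\subset[0,1]$, and we put $T_m:=\sum_{k\le m}t_k^2$. For $F=(f^1,\dots,f^N)\in H^N$ and $g\in H$ we write
$$F(g):=(\langle f^i,g\rangle)_{i=1}^N\in\mathbb R^N .$$
The Euclidean norm and scalar product of $\mathbb R^N$ are $|c|$ and $c\cdot c'$. Fix two norms $\|\cdot\|_X\le\|\cdot\|_Y$ on $\mathbb R^N$, and let $\|\cdot\|_*$ be the dual of $\|\cdot\|_X$.

**Simultaneous Weak Greedy Algorithm (SWGA$(X,Y)$).** *Start with $F_0:=F$. For $m\ge1$ obtain $F_m=(f_m^1,\dots,f_m^N)$ as follows.*

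1. *Select $\varphi_m\in\mathcal D$ with*
$$\|F_{m-1}(\varphi_m)\|_Y\ge t_m\sup_{g\in\mathcal D}\|F_{m-1}(g)\|_X .$$
2. *Put $f_m^i:=f_{m-1}^i-\langle f_{m-1}^i,\varphi_m\rangle\varphi_m$, $i=1,\dots,N$.*

When $t_m=1$, the existence of $\varphi_m$ is assumed. The case $N=1$ is the Weak Greedy Algorithm (WGA) of [11]. The case $X=Y=\ell_\infty^N$ is the Vector Weak Greedy Algorithm (VWGA) of [7]. The algorithms SWGA1 and SWGA2 of [5] correspond to $(X,Y)=(\ell_\infty^N,\ell_2^N)$ and $(\ell_2^N,\ell_2^N)$. Other $\ell_p$ norms are used for selection in [2], [13]. Leviatan and Temlyakov proved the following.

**Theorem 1.1** ([5, Theorem 3.1]). *If $\tau$ is nonincreasing and $f^i\in A_1(\mathcal D)$, then the VWGA, SWGA1 and SWGA2 satisfy*
$$\sum_{i=1}^N\|f_m^i\|^2\le N^2(1+T_m/N)^{-t_m/(2\sqrt N+t_m)}.$$

More is known for $N=1$. For $\gamma>0$ put
$$q:=(1+\gamma)^{1/(2+\gamma)},\qquad \Theta(\gamma):=\gamma\,(q-1+q^{-1-\gamma}).$$
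For $0<\theta\le1$, let $\gamma(\theta)$ be the root of $\Theta(\gamma)=\theta$ in $(0,6/5)$, and put $\alpha(\theta):=\gamma(\theta)/(2+\gamma(\theta))$. We check in Section 2 that $\alpha$ is increasing and that
$$\frac{\theta}{2+\theta}<\alpha(\theta)<\theta,\qquad \alpha(\theta)=\frac{\theta}{2+\theta}+O(\theta^3).\tag{1.1}$$
For $N=1$ and $t_k=1$, Sil'nichenko [9], improving on [1] and [4], bounded the squared error by $Cm^{-\alpha(1)}$, where $\alpha(1)=0.365\ldots$. Klusowski and Siegel [3], refining the construction of Livshits [6], showed that this exponent cannot be increased. Recent results on general weakness sequences for $N=1$ are in [8] and [10].

Our first result replaces the number of elements by their geometry. For a $d$-dimensional symmetric convex body $B$, let $\Delta(B)$ be the least $\Delta$ such that $\mathcal E\subset B\subset\Delta\mathcal E$ for some centered ellipsoid $\mathcal E$. By John's theorem, $\Delta(B)\le\sqrt d$ (see [12]). In place of monotonicity we use the block condition of [5]:
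$$m=ln,\qquad \frac1n\sum_{k=(j-1)n+1}^{jn}t_k^2\ge t^2>0,\quad j=1,\dots,l.\tag{1.2}$$
A nonincreasing sequence with $t_m>0$ satisfies (1.2) with $n=1$ and $t=t_m$.

**Theorem 1.2.** (i) *Let $f^1,\dots,f^N\in A_1(\mathcal D)$ span a space of dimension $d\ge1$, and let $\Delta:=\Delta(\operatorname{conv}\{\pm f^i\})$. Under (1.2), the VWGA satisfies*
$$\max_i\|f_m^i\|^2\le 80\,d\,\Delta^2\Big(1+\frac{T_m}{nd}\Big)^{-\alpha\left(\frac{2t}{1+\Delta}\right)}.$$

(ii) *Let $v_1,\dots,v_N$ span $\mathbb R^d$ and let $\Delta:=\Delta(\operatorname{conv}\{\pm v_i\})$. Let $t_k=t>0$ and $2t/\Delta<\theta\le1$. There are a dictionary $\mathcal D$, an injective linear map $J$ with $f^i:=Jv_i\in A_1(\mathcal D)$, a realization of the VWGA and $\delta>0$ such that $\max_i\|f^i_m\|^2\ge\delta m^{-\alpha(\theta)}$ for all $m\ge1$.*

Since $\Delta\le\sqrt N$, the exponent in (i) always exceeds the exponent in Theorem 1.1. For a polytope close to an ellipsoid it is close to $\alpha(t)$, however large $N$ is. By (1.1), the exponents allowed by (i) and (ii) are $(1+O(1/\Delta))\,t/\Delta$.

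We derive Theorem 1.2 from results on general norms. Let $\mathbf t=(t_1,\dots,t_n)\ne0$. We call a nonzero $N\times N$ matrix $Q$ *$\theta$-admissible* for $\mathbf t$ if
$$\sum_{k=1}^nQc_k\cdot c_k\ge\theta\sum_{k=1}^n\|Qc_k\|_*\quad\text{whenever }\|c_k\|_Y\ge t_k,\ k=1,\dots,n.\tag{1.3}$$
Let $\theta^*=\theta^*(X,Y,\mathbf t)$ be the largest $\theta$ for which such a matrix exists. We will see that $0<\theta^*\le1$. A norm is *unconditional* if it is invariant under changes of signs of the coordinates. It is *symmetric* if it is also invariant under their permutations.

**Theorem 1.3.** *Let $\tau$ be periodic with period $\mathbf t\neq0$.*

(i) *For $f^i\in A_1(\mathcal D)$, the SWGA$(X,Y)$ satisfies $\sum_i\|f_m^i\|^2\le Cm^{-\theta^*/(2+\theta^*)}$, where $C=C(X,Y,\mathbf t)$.*

(ii) *If both norms are unconditional, the exponent in* (i) *can be replaced by $\alpha(\theta^*)$.*

(iii) *Let $\theta^*<\theta\le1$ or $\theta=1$. There are a dictionary, linearly independent $f^i\in A_1(\mathcal D)$, a realization of the SWGA$(X,Y)$ and $\delta>0$ such that*
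$$\min_i\|f_m^i\|^2\ge\delta m^{-\alpha(\theta)},\qquad m\ge1.$$
*If both norms are symmetric, this also holds for $\theta=\theta^*$.*

Thus $\alpha(\theta^*)$ is the exact exponent for unconditional norms, and $m^{-\alpha(\theta^*)}$ is the exact order for symmetric norms. For other norms we only locate the exponent in $[\theta^*/(2+\theta^*),\alpha(\theta^*)]$. The constants $\delta$ depend on all the parameters, including $N$.

Section 2 contains the upper estimates and Section 3 the lower estimates. In Section 4 we prove Theorem 1.2 and compute $\theta^*$ for the algorithms of [5]. We also show there that, for $X=Y$ and constant weakness $t$, only Euclidean norms retain the scalar exponent $\alpha(t)$.

## 2. Rate of convergence of SWGA$(X,Y)$

We first record some facts about $\Theta$. On $(0,6/5]$ the function $\log q$ is increasing and less than $1/4$. The point $q$ minimizes $s-1+s^{-1-\gamma}$ over $s\ge1$. Hence
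$$\Theta(\gamma)<\gamma,\qquad \Theta'(\gamma)=q-1+q^{-1-\gamma}(1-\gamma\log q)>0.$$
Since $q>1.27$ at $\gamma=6/5$, we have $\Theta(6/5)>1$, so $\gamma(\theta)$ is well defined and increasing. Also
$$q^{-1-\gamma}=\frac q{1+\gamma}\ge\frac5{11},\qquad \gamma\le q,\tag{2.1}$$
where for $\gamma\ge1$ we used $q\ge2^{1/3}$. Finally, $\Theta(\gamma)\ge\gamma/(1+\gamma)$, and $\Theta(\gamma)\ge\gamma(1-\gamma(q-1))$ by Bernoulli's inequality. These inequalities give (1.1).

**Lemma 2.1.** *Let $\theta>0$ and $Q\ne0$. Suppose that (1.3) holds under the additional restriction $\|c_k\|_X\le1$. Then $Q$ is $\theta$-admissible, $\theta\le1$, and $Qc\cdot c>0$ for $c\ne0$.*

*Proof.* Taking all $c_k$ equal to one $X$-unit vector, we get by homogeneity
$$Qc\cdot c\ge\theta\|Qc\|_*\|c\|_X,\qquad c\in\mathbb R^N.\tag{2.2}$$
Hence $\theta\le1$. By (2.2), replacing a vector $c_k$ with $\|c_k\|_X>1$ by $c_k/\|c_k\|_X$ does not increase $Qc_k\cdot c_k-\theta\|Qc_k\|_*$. So $Q$ is admissible.

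Suppose $Qc_0=0$, and choose $c$ with $Qc\ne0$. Adding the inequalities (2.2) for $c_0\pm\varepsilon c$ gives $\varepsilon\,Qc\cdot c\ge\theta\|Qc\|_*\|c_0\|_X$ for all $\varepsilon>0$. Thus $c_0=0$. So $Q$ is invertible, and (2.2) gives the last assertion. $\square$

Since $\mathbf t\ne0$, the identity matrix is $\theta$-admissible for small $\theta>0$. By Lemma 2.1 and compactness, $\theta^*$ is attained and lies in $(0,1]$.

We will use changes of variables. Let $S$ be invertible. Replace $F$ by $SF$, both norms by $c\mapsto\|S^{-1}c\|$, and $Q$ by $S^{-T}QS^{-1}$. This preserves admissibility and the possible selections $\varphi_m$. We can therefore arrange that $Q+Q^T=2I$. Multiplying both norms by the same constant also preserves admissibility and the selections.

**Lemma 2.2.** *Let $0<\theta\le1$. Let $(\gamma,q)$ be either $\gamma(\theta)$ with its associated $q$, or the pair $(\theta,1)$. Let $a:[1,s_0]\to[0,1]$ be continuous, piecewise linear and nonincreasing. Suppose that for almost all $b\in[1,s_0/q]$*
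$$\theta a(b)\le|a'(b)|\big((q-1)b+\tfrac34\big)+|a'(qb)|\big(b+\tfrac14\big).\tag{2.3}$$
*Then $a(s)\le8s^{-\gamma}$ on $[1,s_0]$.*

*Proof.* In both cases $\theta=\gamma(q-1+q^{-1-\gamma})\le\gamma$, and $q^{-1-\gamma}\ge5/11$, $\gamma\le q$. Put
$$\phi(s):=a(s)s^\gamma,\qquad \Lambda:=\max\phi,\qquad I(s):=\int_1^sa(b)b^{\gamma-1}\,db.$$
Integration by parts gives
$$U(s):=\int_1^s|a'|b^\gamma\,db\le1-\phi(s)+\gamma I(s),\qquad V:=\int_1^{s_0}|a'|b^{\gamma-1}\,db\le1+\frac\Lambda5 .$$
Let $s\ge q$. Multiply (2.3) by $b^{\gamma-1}$ and integrate over $[1,s/q]$ to get
$$\theta I(s/q)\le(q-1)U(s/q)+q^{-1-\gamma}U(s)+V.$$
Substituting the bound for $U$ and the formula for $\theta$, we obtain
$$(q-1)\phi(s/q)+q^{-1-\gamma}\phi(s)\le1+V+\gamma q^{-1-\gamma}\big(I(s)-I(s/q)\big).$$
Since $a$ is nonincreasing, the last term is at most
$$q^{-1}(1-q^{-\gamma})\phi(s/q)\le q^{-1}\gamma(q-1)\phi(s/q)\le(q-1)\phi(s/q).$$
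Therefore $\phi(s)\le\frac{11}5(2+\Lambda/5)$. For $s\le q$ this also holds, because then $\phi(s)\le2$. Hence $\Lambda\le8$. $\square$

The next proof keeps track of the sum of the coefficients, as in [1], and compares residuals at two different times, as in [4] and [9].

**Theorem 2.1.** *Let $m=ln$ and $Q+Q^T=2I$. Suppose that $Q$ is $\theta$-admissible, $\theta>0$, for each of the first $l$ blocks of length $n$ of $\tau$, all of them nonzero. Let $\|Qc\|_*\le\beta|c|$ and $\|c\|_Y\le\beta'|c|$. Then, for $f^i\in A_1(\mathcal D)$,*
$$\sum_{i=1}^N\|f_m^i\|^2\le16N\Big(1+\frac{T_m}{nN\beta^2\beta'^2}\Big)^{-\nu}$$
*with $\nu=\theta/(2+\theta)$. If $Q=I$, this holds with $\nu=\alpha(\theta)$.*

*Proof.* Take $(\gamma,q)=(\theta,1)$ for the first assertion and $\gamma=\gamma(\theta)$ for the second, so that $\nu=\gamma/(2+\gamma)$. Write
$$a_k:=\sum_i\|f_k^i\|^2,\qquad c_k:=F_{k-1}(\varphi_k),\qquad \rho_k:=\sup_{g\in\mathcal D}\|F_k(g)\|_X,$$
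$$b_0:=4\beta N\sqrt n,\qquad b_k:=b_{k-1}+\|Qc_k\|_* .$$
Then $a_0\le N$ and $a_k=a_{k-1}-|c_k|^2$. We may assume $a_m>0$, so that $\rho_k>0$ for $k\le m$.

Consider the bilinear form $[G,F]:=\sum_{i,j}Q_{ij}\langle g^i,f^j\rangle$. It satisfies $[F_k,F_k]=a_k$ and $[F_k,F_{j-1}-F_j]=F_k(\varphi_j)\cdot Qc_j$. Since $f^i\in A_1(\mathcal D)$, we have $\|F_k(f^i)\|_X\le\rho_k$, and so $|[F_k,F_0]|\le\beta N\rho_k$. Consequently $|[F_k,F_j]|\le\rho_kb_j$, and in particular $a_k\le\rho_kb_k$. If $Q=I$, we write $a_k=[F_k,F_k-F_{k'}]+[F_{k'},F_k]$ and get
$$a_k\le\rho_k(b_{k'}-b_k)+\rho_{k'}b_k,\qquad k\le k'.\tag{2.4}$$
For general $Q$ we will need (2.4) only for $k'=k$.

Let $r_j$ be the minimum of $\rho_k$ over $(j-1)n\le k<jn$, attained at $k_j$. Applying (1.3) to the vectors $c_k/r_j$ of the $j$th block gives
$$a_{(j-1)n}-a_{jn}\ge\theta r_j(b_{jn}-b_{(j-1)n}).$$
By the Cauchy–Schwarz inequality,
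$$0<b_{jn}-b_{(j-1)n}\le h:=\beta\sqrt{nN}\le b_0/4.$$
Let $A$ be the piecewise linear function with nodes $A(b_{jn})=a_{jn}$. On its $j$th interval, $|A'|\ge\theta r_j$.

Let $b$ lie inside the $j$th interval and $qb$ inside the $j'$th. Then $A(b)\le a_{k_j}+h|A'(b)|$. By (2.4) with $k=k_j$ and $k'=k_{j'}$,
$$a_{k_j}\le r_j\big((q-1)b+2h\big)+r_{j'}(b+h).$$
Hence
$$\theta A(b)\le|A'(b)|\big((q-1)b+3h\big)+|A'(qb)|(b+h).$$
Lemma 2.2 applies to $A(b_0\,\cdot)/N$ and yields
$$a_m\le8N(b_0/b_m)^\gamma.\tag{2.5}$$

On the other hand, $\beta'|c_k|\ge t_k\rho_{k-1}\ge t_ka_{k-1}/b_m$. Thus
$$a_k^{-1}-a_{k-1}^{-1}\ge|c_k|^2a_{k-1}^{-2}\ge t_k^2/(\beta'b_m)^2,$$
and summation gives $a_m\le(\beta'b_m)^2/T_m$. Multiply the $\gamma$th power of this inequality by the square of (2.5). With $z:=T_m/(nN\beta^2\beta'^2)$ we get $a_m\le8\cdot2^\nu Nz^{-\nu}$. Since also $a_m\le N$ and $\nu<1/2$, the theorem follows. $\square$

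*Proof of Theorem 1.3* (i), (ii). Take a $\theta^*$-admissible $Q$ and change variables so that $Q+Q^T=2I$. The new elements belong to a fixed multiple of $A_1(\mathcal D)$. Since $T_m\asymp m$ for large $m$ and the errors are nonincreasing, Theorem 2.1 gives (i).

If an orthogonal matrix $S$ preserves both norms, then $S^TQS$ is admissible together with $Q$. By the triangle inequality and Lemma 2.1, so is an average of such matrices. For unconditional norms we average over the changes of signs and get a positive diagonal $\theta^*$-admissible matrix. A change of variables turns it into $I$, and (ii) follows. $\square$

For symmetric norms, averaging over all signed permutations shows that $I$ itself is $\theta^*$-admissible. By Lemma 2.1 we then have
$$\theta^*=\min\Big\{\frac{\sum_k|c_k|^2}{\sum_k\|c_k\|_*}:\ \|c_k\|_Y\ge t_k,\ \|c_k\|_X\le1\Big\}.\tag{2.6}$$

## 3. Lower estimates

Fix $0<\theta\le1$, and let $\gamma=\gamma(\theta)$, $\alpha=\alpha(\theta)$ and $r(b):=b^{-1-\gamma}$. We construct a curve along which the continuous analogue of (2.4) is sharp. We then discretize the curve and lift it to $H^N$.

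Define a continuous symmetric kernel on $(0,\infty)^2$ by
$$K(b,s):=\begin{cases}(\theta/\gamma)b^{-\gamma}-(s-b)r(b),&b\le s\le qb,\\ b\,r(s),&s\ge qb.\end{cases}$$

**Lemma 3.1.** *There is a continuous curve $v$ in a Hilbert space with $\langle v(b),v(s)\rangle=K(b,s)$. Moreover,*
$$-r(b)\le\partial_sK(b,s)\le0,\qquad 0\le K(b,s)/s\le(\theta/\gamma)r(b)\qquad(s>b),\tag{3.1}$$
$$0\le\partial_sK(b,s)\le r(b),\qquad r(b)/q\le K(b,s)/s\le r(b)\qquad(s<b).\tag{3.2}$$

*Proof.* For $b<s\le qb$ we have $\partial_sK=-r(b)$. For $s\ge qb$ we have $\partial_sK=-(qb/s)^{2+\gamma}r(b)$. This gives (3.1).

For $s\le b/q$ we have $K=s\,r(b)$. For $\zeta:=b/s\in(1,q]$,
$$\partial_sK(b,s)/r(b)=\zeta^{1+\gamma}\big((1+\gamma)\zeta-\gamma-\theta\big),$$
and the right side increases from $1-\theta$ to $1$. This gives (3.2); for the lower bound on $K$, use $K(b,s)\ge K(b,b/q)$ on $[b/q,b]$.

It remains to show that $K$ is positive definite. Put $p:=1+\gamma/2$ and $\ell:=\log q<1/4$. Then $K(b,s)=(bs)^{-\gamma/2}\kappa(\log(s/b))$, where $\kappa$ is even and
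$$\kappa(\zeta)=(1+\theta/\gamma)e^{\gamma\zeta/2}-e^{p\zeta}\quad(0\le\zeta\le\ell),\qquad \kappa(\zeta)=e^{-p\zeta}\quad(\zeta\ge\ell).$$
The function $\kappa$ is $C^1$ away from $0$, and $\kappa'(0+)=\theta/2-1$. Taking the Fourier transform of the distribution $p^2\kappa-\kappa''$, we find
$$(p^2+\xi^2)\hat\kappa(\xi)=2-\theta+2(1+\gamma)(1+\theta/\gamma)\int_0^\ell e^{\gamma\zeta/2}\cos(\xi\zeta)\,d\zeta .$$
We have $\sin z/z\ge-1/\pi$, and $e^{\gamma\zeta/2}-1$ is convex. So the integral is at least
$$-\ell\Big(\frac1\pi+\frac{e^{0.15}-1}2\Big)>-0.1 .$$
The factor in front of it is at most $8.8$. Hence $\hat\kappa>0$, and $K$ is positive definite by Fourier inversion. $\square$

**Lemma 3.2.** *Let $R\ge1$ and $\sigma:=1/(20R)$. In some Hilbert space $H_0$ there are vectors $x_k$ $(k\ge0)$ and $g_l,z_l$ $(l\ge1)$, together with numbers $y_l>0$, having the following properties. Here*
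$$\eta_{kl}:=|\langle g_k,z_l\rangle|+|\langle z_k,g_l\rangle|+|\langle z_k,z_l\rangle-\sigma^2\langle g_k,g_l\rangle|.$$

(a) *$x_l=x_{l-1}-y_lg_l$, $\|g_l\|=1$, $\langle x_l,g_l\rangle=0$, $\|x_l\|^2\asymp l^{-\alpha}$, and $\langle x_{l-1},x_0\rangle=O(y_l)$.*

(b) *If $|k-l|\le1$, then $\eta_{kl}=0$ and $\langle x_{k-1},z_l\rangle=0$.*

(c) *For all $k,l\ge1$ and $k'\in\{k-1,k\}$,*
$$|\langle x_{k'},g_l\rangle-\langle x_{k-1},z_l\rangle|+\theta|\langle x_{k-1},z_l\rangle|+Ry_k\eta_{kl}\le y_k .$$

*Proof.* **Step 1: smoothing.** Put
$$\psi(b):=\exp(2b^{-1/2}),\qquad y(b):=\theta\psi(b)r(b)\big(1+2b^{-1/2}/\gamma\big),\qquad w(b):=\int_b^{b+1}\psi(s)v(s)\,ds.$$
Both $\psi$ and $y$ decrease. The factor $\psi$ provides a margin that will absorb the discretization errors.

We have $\partial_s(\psi(s)K)=\psi(s)(\partial_sK-s^{-3/2}K)$. Let $b,s\ge4$. By (3.1) and (3.2), the modulus of the last bracket is at most $r(b)(1+b^{-1/2}/\gamma)$ for $s>b$, and at most $r(b)(1-s^{-1/2}/q)$ for $s<b$. Both bounds are at most
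$$r(b)\big(1+2b^{-1/2}/\gamma\big)\big(1-\tfrac13\min(b,s)^{-1/2}\big).$$
Averaging over unit intervals in both variables gives
$$\theta|\langle w(b),w'(s)\rangle|\le y(b)\psi(s)\Big(1-\tfrac13\big(1+\min(b,s)\big)^{-1/2}\Big).\tag{3.3}$$
Also $\|v(b+1)-v(b)\|^2\le2r(b)$, so $\|w'(b)\|^2=O(r(b))$.

For large $b$, the function $a(b):=\|w(b)\|^2$ equals
$$2\iint_{0\le s\le s'\le1}\psi(b+s)\psi(b+s')\big[(\theta/\gamma)(b+s)^{-\gamma}-(s'-s)r(b+s)\big]\,ds\,ds'.$$
Differentiating, we get
$$a(b)\asymp b^{-\gamma},\qquad -a'(b)=\psi(b)y(b)\big(1+O(1/b)\big).\tag{3.4}$$

**Step 2: sampling.** Fix an integer $L$ such that $M:=4L-1>3+6/\sigma^2$. Start from a large number $b_{-L-2}=b_*$ and define increasing numbers $b_l$ by
$$a(b_{l-1})-a(b_l)=y(b_{l-1})^2.$$
This is possible by (3.4), since $y^2\asymp r^2$ is much smaller than $a$.

From now on, $o(1)$ denotes a quantity that tends to zero as $b_*\to\infty$, uniformly in the indices. Constants in $O(\cdot)$ depend only on $\theta,R,L$, except in the last two assertions of (a). For $l\ge-1$ put
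$$A_l:=a(b_{l-L}),\qquad y_l:=y(b_{l-L-1}),\qquad w_l:=w(b_l),$$
and for $l\ge0$ put $h_l:=(w_{l-1}-w_l)/y_l$. The numbers $y_l$ decrease, and $A_{l-1}-A_l=y_l^2$.

By (3.4), $b_l-b_{l-1}\asymp r(b_l)$. Hence $b_l^{2+\gamma}-b_{l-1}^{2+\gamma}\asymp1$, and $A_l\asymp l^{-\alpha}$ as $l\to\infty$. More precisely,
$$y_l=y(b_l)\big(1+O(1/b_l)\big),\qquad b_l-b_{l-1}=\frac{y_l}{\psi(b_l)}\big(1+O(1/b_l)\big),\qquad \|h_l\|^2=O(1/b_l).$$
With $\mu:=\min(b_k,b_l)$, these relations and (3.3) give
$$\theta|\langle w_{k-1},h_l\rangle|\le y_k\big(1-\tfrac13\mu^{-1/2}+O(1/\mu)\big),\qquad \langle h_k,h_l\rangle=O(1/\mu).\tag{3.5}$$

Now let $|k-l|\le2M+1$. Then $y_k/y_l=1+o(1)$ and $\|w_k-w_l\|=o(1)y_l$. Since
$$\langle w_{l-1}+w_l,h_l\rangle=\frac{a(b_{l-1})-a(b_l)}{y_l}=(1+o(1))y_l,$$
we obtain
$$\langle w_k,h_l\rangle=\big(\tfrac12+o(1)\big)y_l.\tag{3.6}$$

**Step 3: the vectors $x_l$.** Add to the space an orthonormal sequence $e_j$ orthogonal to the curve, and put $s_l:=e_{l+1}+\dots+e_{l+M}$. In a further orthogonal summand we will choose vectors $d_l$ with a tridiagonal Gram matrix. Set
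$$x_l:=w_l+\tfrac12y_l(s_l+d_l),\qquad l\ge-1.$$
We require $\|x_l\|^2=A_l$ and $\langle x_{l-1},x_l\rangle=A_l$. These equations determine the Gram matrix of the $d_l$. We have
$$A_l-\|w_l\|^2=A_l-A_{l+L}=(L+o(1))y_l^2,$$
and, by (3.6),
$$A_l-\langle w_{l-1},w_l\rangle=\big(L-\tfrac12+o(1)\big)y_l^2.$$
The required entries are therefore
$$\|d_l\|^2=4L-M+o(1)=1+o(1),\qquad \langle d_{l-1},d_l\rangle=4L-2-(M-1)+o(1)=o(1).$$
This matrix is diagonally dominant, so the $d_l$ exist.

Put $g_l:=(x_{l-1}-x_l)/y_l$. Then $\|g_l\|=1$ and $\langle x_l,g_l\rangle=0$. For large $l$ we have $\langle x_{l-1},x_0\rangle=\langle w_{l-1},w_0\rangle=O(r(b_l))$, by the formula for $K$. This proves (a).

Furthermore,
$$g_l=h_l+\tfrac12(e_l-e_{l+M}+d_{l-1}-d_l)+o(1),$$
where the error is orthogonal to the curve and has norm $o(1)$. So $\langle g_{l-1},g_l\rangle=-\frac14+o(1)$. By (3.6), for $|k-l|\le2M+1$ and $k\ne l-1,l$,
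$$\frac{\langle x_k,g_l\rangle}{y_k}=\tfrac12+\tfrac14\langle s_k,e_l-e_{l+M}\rangle+o(1)\in\big[\tfrac14,\tfrac34\big]+o(1).\tag{3.7}$$

**Step 4: the vectors $z_l$.** Let $p_l^0:=(M-3)^{-1}\sum_{j=l+2}^{l+M-2}e_j$. Then $\langle s_k,p_l^0\rangle\in[0,1]$ for all $k$, and this product equals $1$ for $l-2\le k\le l+1$.

The four vectors $s_{l-2},\dots,s_{l+1}$ have an invertible Gram matrix that does not depend on $l$. By (3.6), we can add to $p_l^0$ a combination of them, of norm $o(1)$, so that the resulting vector $p_l$ satisfies
$$\langle x_k,h_l-p_l\rangle=0,\qquad l-2\le k\le l+1.$$
Put $z_l:=h_l-p_l+d_l'$, where the $d_l'$ lie in one more orthogonal summand. We give them the tridiagonal Gram matrix for which
$$\|z_l\|^2=\sigma^2,\qquad \langle z_{l-1},z_l\rangle=\sigma^2\langle g_{l-1},g_l\rangle.$$
Its diagonal entries are $\sigma^2-(M-3)^{-1}+o(1)$. Its off-diagonal entries have modulus at most $\sigma^2/4+(M-3)^{-1}+o(1)$. It is diagonally dominant by the choice of $M$, so the $d_l'$ exist. This proves (b). By (3.6) we also have
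$$\langle x_k,z_l\rangle/y_k\in\big[0,\tfrac12\big]+o(1),\qquad|k-l|\le2M+1.\tag{3.8}$$

**Step 5: proof of (c).** Suppose first that $|k-l|\le1$. By (b), we only need $|\langle x_{k'},g_l\rangle|\le y_k$. For $k'=l-1$ the left side is $y_l$, and $y_l\le y_k$ because $k\le l$. For $k'=l$ it is zero. In the remaining cases we use (3.7).

Suppose next that $2\le|k-l|\le2M$. Then $k'\ne l-1,l$. For $\xi\in[\frac14,\frac34]$ and $\xi'\in[0,\frac12]$ we have
$$|\xi-\xi'|+\xi'=\max(\xi,2\xi'-\xi)\le\tfrac34.$$
Also $R\eta_{kl}\le4R\sigma=\frac15$. By (3.7) and (3.8), the left side of (c) is at most $(\frac{19}{20}+o(1))y_k$.

Finally, suppose that $|k-l|>2M$. Then only the components in the span of the curve contribute to the inner products in (c). The first and third terms are $O(y_k|\langle h_k,h_l\rangle|)$, and the second is $\theta|\langle w_{k-1},h_l\rangle|$. By (3.5), their sum is at most $y_k(1-\frac13\mu^{-1/2}+O(1/\mu))$.

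Thus (c) holds in all cases if $b_*$ is large enough. $\square$

Let $\tau$ have period $n$. A *$\theta$-cycle* is a sequence of pairs $(c_\omega,u_\omega)\in\mathbb R^N\times\mathbb R^N$, $\omega=1,\dots,P$, where $P$ is a multiple of $n$, such that the $c_\omega$ span $\mathbb R^N$ and
$$\|c_\omega\|_Y\ge t_\omega,\qquad\|c_\omega\|_X\le1,\qquad\|u_\omega\|_X\le1,\qquad\sum_\omega c_\omega c_\omega^T=\theta\sum_\omega u_\omega c_\omega^T .$$

**Theorem 3.1.** *If a $\theta$-cycle exists, then the lower estimate of Theorem 1.3* (iii) *holds with this $\theta$.*

*Proof.* Let $A$ and $U$ be the $P\times N$ matrices with rows $c_\omega^T$ and $u_\omega^T$. Put
$$W:=A(A^TA)^{-1}(\theta U^T-A^T).$$
Then $WA=0$ and $A^TW=\theta U^T-A^T$. Apply Lemma 3.2 with $R:=P(1+\|W\|)^2$. Since $\sigma\|W\|<1$, the matrix $V:=(I-\sigma^2W^TW)^{1/2}$ is defined, and $VA=A$.

Let $\mathbf e_\omega$ be the unit vector basis of $\mathbb R^P$. In $H_0\otimes\mathbb R^P$ define
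$$\varphi_{l,\omega}:=g_l\otimes V\mathbf e_\omega+z_l\otimes W\mathbf e_\omega .$$
Since $V^2+\sigma^2W^TW=I$, we have
$$\big(\langle\varphi_{k,\omega'},\varphi_{l,\omega}\rangle\big)_{\omega',\omega}=\langle g_k,g_l\rangle I+E_{kl},\qquad\|E_{kl}\|\le(1+\|W\|)^2\eta_{kl}.\tag{3.9}$$
In particular, the $\varphi_{l,\omega}$ are unit vectors.

Let $A^i$ be the $i$th column of $A$. For $k\ge1$ and $0\le j\le P$, let $F_{k,j}$ have the components
$$f_{k,j}^i:=x_{k-1}\otimes A^i-y_k\sum_{\omega\le j}c_\omega^i\varphi_{k,\omega}.$$
From $VA=A$ and $WA=0$ we get $\sum_{\omega\le P}c^i_\omega\varphi_{k,\omega}=g_k\otimes A^i$. Hence $F_{k,P}=F_{k+1,0}$.

By (3.9),
$$F_{k,j}(\varphi_{l,\omega})=\langle x_{k'},g_l\rangle c_\omega+\langle x_{k-1},z_l\rangle(\theta u_\omega-c_\omega)+\epsilon,\qquad\|\epsilon\|_X\le Ry_k\eta_{kl},$$
where $k'=k-1$ if $\omega>j$, and $k'=k$ otherwise. Parts (c) and (b) of Lemma 3.2 now give
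$$\|F_{k,j}(\varphi_{l,\omega})\|_X\le y_k,\qquad F_{k,j-1}(\varphi_{k,j})=y_kc_j.\tag{3.10}$$

As in [3], we add a few elements to the dictionary to make the initial vector sparse. Enlarge $H_0$ by a unit vector $e$ orthogonal to it. Let $\mathcal D$ consist of all $\varphi_{l,\omega}$ and the normalizations of the vectors $(e\pm\varepsilon x_0)\otimes\mathbf e_\omega$. Let $H$ be the closed span of $\mathcal D$. By (a), $\|F_{k,j}(x_0\otimes\mathbf e_\omega)\|_X=O(y_k)$. So for small $\varepsilon>0$,
$$\sup_{g\in\mathcal D}\|F_{k,j}(g)\|_X\le y_k.\tag{3.11}$$

By (3.10) and (3.11), the vectors $F_{k,j}$, in lexicographic order, are the residuals of a realization of the SWGA$(X,Y)$. The initial elements $f^i=x_0\otimes A^i$ are linearly independent. They are finite combinations of elements of $\mathcal D$, so a positive multiple of each lies in $A_1(\mathcal D)$, and we rescale them by a common factor. Before rescaling, for $m\le kP$,
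$$\|f_m^i\|^2\ge\|x_k\|^2|A^i|^2\asymp k^{-\alpha}.\qquad\square$$

*Proof of Theorem 1.3* (iii). We exhibit a $\theta$-cycle in each case. For $\theta=1$, let $u_\omega=c_\omega$ run through a spanning set of $X$-unit vectors.

Let $\theta^*<\theta'<\theta\le1$. Consider the set $\mathcal K$ of matrices
$$\sum_{k=1}^n(c_k-\theta'u_k)c_k^T,\qquad \|c_k\|_Y\ge t_k,\quad \|c_k\|_X\le1,\quad \|u_k\|_X\le1.$$
We claim that $0$ is an interior point of $\operatorname{conv}\mathcal K$. Otherwise there is $Q\ne0$ with $\operatorname{tr}(Q^TZ)\ge0$ for all $Z\in\mathcal K$. Choosing $u_k$ with $Qc_k\cdot u_k=\|Qc_k\|_*$ and applying Lemma 2.1, we find that $Q$ is $\theta'$-admissible. This contradicts $\theta'>\theta^*$.

Let $Z_0$ be an average of elements of $\mathcal K$ whose vectors $c_k$ together span $\mathbb R^N$. A small negative multiple of $Z_0$ lies in $\operatorname{conv}\mathcal K$. So $0$ is a convex combination, with positive weights, of finitely many elements of $\mathcal K$ whose vectors $c_k$ span $\mathbb R^N$.

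Approximate the weights by rationals and repeat the corresponding $n$-tuples accordingly. We get pairs $(c_\omega,u_\omega')$, $\omega\le P$, for which
$$G:=P^{-1}\sum_\omega c_\omega c_\omega^T$$
is arbitrarily close to a fixed invertible matrix, while
$$Z:=P^{-1}\sum_\omega(c_\omega-\theta'u'_\omega)c_\omega^T$$
is arbitrarily small. Put $u_\omega:=(\theta'u_\omega'+ZG^{-1}c_\omega)/\theta$. Then $\theta\sum u_\omega c_\omega^T=PG$, and $\|u_\omega\|_X\le1$ once $Z$ is small enough. This is a $\theta$-cycle.

Finally, let the norms be symmetric. Take a minimizer $(c_k)$ in (2.6) and $X$-unit vectors $u_k$ with $u_k\cdot c_k=\|c_k\|_*$. Concatenate the $n$-tuples $(Sc_k,Su_k)_{k=1}^n$ over all signed permutations $S$. Then $\sum c_\omega c_\omega^T$ and $\theta^*\sum u_\omega c_\omega^T$ are multiples of $I$ with the same positive trace. So we have a $\theta^*$-cycle. $\square$

## 4. The vector, simultaneous and alternating algorithms

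For $\mathbf t\ne0$ and $\Delta\ge1$, let $\lambda_\Delta=\lambda_\Delta(\mathbf t)$ be the positive root of
$$\sum_{k=1}^n(t_k-\lambda)_+^2=n\Delta^2\lambda^2.$$
Put $\bar t:=(n^{-1}\sum t_k^2)^{1/2}$. Since $t_k\le(t_k-\lambda)_++\lambda$, Minkowski's inequality gives
$$\lambda_\Delta\ge\bar t/(1+\Delta),\tag{4.1}$$
with equality for constant $t_k$.

**Lemma 4.1.** *Let $X=Y$. If $|c|\le\|c\|_X\le\Delta|c|$, then $I$ is $2\lambda_\Delta$-admissible. If $\Delta_X$ is the distance from the unit ball of $X$ to a Euclidean ball, then*
$$\frac{2\bar t}{1+\Delta_X}\le\theta^*\le\frac{2\bar t}{\Delta_X}.$$

*Proof.* Let $\lambda=\lambda_\Delta$ and $\|c_k\|_X\ge t_k$. Choose an $X$-unit vector $u$ with $u\cdot c_k=\|c_k\|_*$. Then
$$|c_k|^2-2\lambda\|c_k\|_*=|c_k-\lambda u|^2-\lambda^2|u|^2\ge\Delta^{-2}(t_k-\lambda)_+^2-\lambda^2.$$
Summation proves the first assertion. With (4.1) and a change of variables, it gives the lower bound for $\theta^*$.

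Now let $Q$ be $2\lambda$-admissible, with $Q+Q^T=2I$. Choose $u$ and $\xi$ of largest Euclidean norm subject to $\|u\|_X=1$ and $\|\xi\|_*=1$. Then $|u||\xi|\ge\Delta_X$. The vector $v:=Q^Tu$ satisfies $v\cdot u=|u|^2$, so $|v|\ge|u|$. We may assume $\xi\cdot v\ge0$.

Put $c_k:=\lambda v+t_k\xi/|\xi|^2$. Then $\|c_k\|_X\ge\xi\cdot c_k\ge t_k$, and
$$Qc_k\cdot c_k-2\lambda\|Qc_k\|_*\le|c_k|^2-2\lambda\,v\cdot c_k\le t_k^2/|\xi|^2-\lambda^2|u|^2.$$
The sum over $k$ is nonnegative, so $\lambda\le\bar t/\Delta_X$. $\square$

*Proof of Theorem 1.2.* Let $B:=\operatorname{conv}\{\pm f^i\}$ and choose an ellipsoid with $\mathcal E\subset B\subset\Delta\mathcal E$. Write $\mathcal E=\{\sum_j\xi_jh^j:|\xi|\le1\}$ with a basis $h^1,\dots,h^d$. Then $h^j\in B\subset A_1(\mathcal D)$.

Write $f^i=\sum_jv_i^jh^j$ and define $\|c\|_X:=\max_i|v_i\cdot c|$ on $\mathbb R^d$. Then $|v_i|\le\Delta$ and $|c|\le\|c\|_X\le\Delta|c|$. The updates are linear, so $f_m^i=\sum_jv_i^jh_m^j$. Hence the VWGA for the $f^i$ makes exactly the selections of the SWGA$(X,X)$ for the $h^j$.

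By Lemma 4.1 and (4.1), $I$ is $\theta$-admissible for every block in (1.2), with $\theta=2t/(1+\Delta)$. Apply Theorem 2.1 to the $d$ elements $h^j$, with $\beta=1$ and $\beta'=\Delta$. By (1.1),
$$\Delta^{2\alpha(\theta)}\le\Delta^{4/\Delta}<5.\tag{4.2}$$
Since $\|f_m^i\|^2\le\Delta^2\sum_j\|h_m^j\|^2$, we obtain (i).

For (ii), define $X$ by the given $v_i$ in the same way. By duality $\Delta_X=\Delta$, so $\theta>\theta^*$ by Lemma 4.1. Theorem 1.3 (iii) provides linearly independent $h^1,\dots,h^d$. Let $J\xi$ be a small fixed multiple of $\sum_j\xi_jh^j$. The $v_i$ span $\mathbb R^d$, so $\max_i\|f_m^i\|^2\asymp\sum_j\|h_m^j\|^2$. This proves (ii). $\square$

For example, take $X=Y=\ell_p^N$, for which $\Delta_X=N^{|1/2-1/p|}$ (see [12]). For periodic $\tau$, the worst-case squared error has exact order $m^{-\alpha(\theta^*)}$, with $\theta^*$ given by (2.6). By Lemma 4.1, the exponent is of order $\bar t\,N^{-|1/2-1/p|}$.

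**Corollary 4.1.** *Let $X=Y$ and $t_k=t>0$. The SWGA$(X,X)$ has squared error $O(m^{-\alpha(t)})$ for all dictionaries and all $f^i\in A_1(\mathcal D)$ if and only if the norm of $X$ is Euclidean.*

*Proof.* Sufficiency follows from Lemma 4.1 and Theorem 2.1 after a change of variables. Conversely, the assumed rate forces $\theta^*\ge t$ by Theorem 1.3 (iii). So some $Q$ with $Q+Q^T=2I$ is $t$-admissible. By homogeneity, this means that $|c|^2=\|Qc\|_*\|c\|_X$ for all $c$.

Take orthonormal $e,e'$ and put $c(\zeta):=e\cos\zeta+e'\sin\zeta$. The vector $Qc(\zeta)$ is a multiple of a norming functional of $c(\zeta)$. So the Lipschitz function $\log\|c(\zeta)\|_X$ has derivative
$$Qc(\zeta)\cdot c'(\zeta)=Qe\cdot e'$$
almost everywhere. This constant is zero by periodicity. Hence $\|\cdot\|_X$ is constant on the Euclidean sphere. $\square$

The next theorem sharpens the exponents in Theorems 1.2, 3.1 and 3.2 of [5].

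**Theorem 4.1.** *Let $f^i\in A_1(\mathcal D)$, and let $\theta$ and $\theta^*$ be given by the table.*

| Algorithm | $\theta$ | $\theta^*$ |
|---|---|---|
| VWGA | $2t/(1+\sqrt N)$ | $2\lambda_{\sqrt N}(\mathbf t)$ |
| SWGA1 | $t/\sqrt N$ | $2\lambda_1(\mathbf t)/\sqrt N$ |
| SWGA2 | $t$ | $2\lambda_1(\mathbf t)$ |

*Under (1.2),*
$$\sum_{i=1}^N\|f_m^i\|^2\le80N\Big(1+\frac{T_m}{nN}\Big)^{-\alpha(\theta)}.$$
*If $\tau$ is periodic with period $\mathbf t\neq0$, the worst-case squared error has exact order $m^{-\alpha(\theta^*)}$.*

*Proof.* Lemma 4.1, applied to $\sqrt N\|\cdot\|_\infty$ and to $|\cdot|$, shows that $I$ is admissible with the values in the last column for the VWGA and SWGA2. The same assertion for SWGA1 follows from that for SWGA2, because $\|c\|_1\le\sqrt N|c|$.

For the VWGA and SWGA1 we multiply both norms by $\sqrt N$, so that $\beta=1$ and $\beta'=\sqrt N$. For SWGA2 we have $\beta=\beta'=1$. The estimate now follows from (4.1), Theorem 2.1 and (4.2) with $\Delta=\beta'$.

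In (2.6), the values in the last column are attained. For the VWGA take $c_k=(\max(t_k,\lambda),\lambda,\dots,\lambda)$ with $\lambda=\lambda_{\sqrt N}$. For the other two algorithms take $c_k=\max(t_k,\lambda_1)N^{-1/2}(1,\dots,1)$. Theorem 1.3 completes the proof. $\square$

We conclude with the Alternating Weak Greedy Algorithm (AWGA) of [5]. At a step $m\equiv i\pmod N$ it selects $\varphi_m$ with
$$|\langle f_{m-1}^i,\varphi_m\rangle|\ge t\sup_{g\in\mathcal D}|\langle f_{m-1}^i,g\rangle|,$$
and it then updates all $N$ residuals. For $t=1$, Theorem 3.5 of [5] gives every exponent below $1/(2\sqrt N+1)$.

**Theorem 4.2.** *Let $0<t\le1$ and $\theta:=2t/(1+\sqrt N)$. For $f^i\in A_1(\mathcal D)$, the AWGA satisfies*
$$\max_i\|f_{lN}^i\|^2\le16(1+lt^2/N)^{-\alpha(\theta)}.$$
*For some dictionary and some $f^i\in A_1(\mathcal D)$, a realization has $\min_i\|f_m^i\|^2\ge\delta m^{-\alpha(\theta)}$ for all $m\ge1$, with $\delta>0$.*

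*Proof.* As observed in [5], each component follows a WGA whose weakness sequence has one entry $t$ and $N-1$ zeros in each period. For such a period, $\lambda_1=\theta/2$. The upper estimate follows from Lemma 4.1 and Theorem 2.1, applied to one element with $n=N$.

For the lower estimate, put $\lambda:=\theta/2$ and $\mathbf 1:=(1,\dots,1)$. For each diagonal matrix $S$ of signs, list the pairs
$$c=S\big(\lambda\mathbf 1+(t-\lambda)\mathbf e_i\big),\qquad u=S\mathbf 1,\qquad i=1,\dots,N.$$
Then
$$\sum cc^T=2^N\big(t^2+(N-1)\lambda^2\big)I,\qquad\theta\sum uc^T=2^{N+1}\lambda\big(t+(N-1)\lambda\big)I.$$
These matrices are equal because $(t-\lambda)^2=N\lambda^2$. So we have a $\theta$-cycle for the VWGA with $t_k=t$, in which $|c_\omega^i|=t$ whenever $\omega\equiv i\pmod N$. By (3.10) and (3.11), the realization constructed in Theorem 3.1 is also a realization of the AWGA. $\square$

## References

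[1] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math. **5** (1996), 173–187.

[2] R. Gribonval, H. Rauhut, K. Schnass and P. Vandergheynst, *Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms*, J. Fourier Anal. Appl. **14** (2008), 655–687.

[3] J.M. Klusowski and J.W. Siegel, *Sharp convergence rates for matching pursuit*, IEEE Trans. Inform. Theory **71** (2025), no. 7; arXiv:2307.07679.

[4] S.V. Konyagin and V.N. Temlyakov, *Rate of convergence of Pure Greedy Algorithm*, East J. Approx. **5** (1999), 493–499.

[5] D. Leviatan and V.N. Temlyakov, *Simultaneous approximation by greedy algorithms*, Adv. Comput. Math. **25** (2006), 73–90. Theorem numbers refer to the preprint version.

[6] E.D. Livshits, *Lower bounds for the rate of convergence of greedy algorithms*, Izv. Math. **73** (2009), 1197–1215.

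[7] A. Lutoborski and V.N. Temlyakov, *Vector greedy algorithms*, J. Complexity **19** (2003), 458–473.

[8] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467 (2026).

[9] A.V. Sil'nichenko, *Rate of convergence of greedy algorithms*, Math. Notes **76** (2004), 582–586.

[10] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064 (2026).

[11] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[12] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*, Longman, 1989.

[13] J.A. Tropp, A.C. Gilbert and M.J. Strauss, *Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit*, Signal Processing **86** (2006), 572–588.
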